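# The Communication Price of Byzantine Resilience in Federated Learning Over Heterogeneous Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many bits a server must exchange with $Q$ workers, up to $B$ of them faulty, to learn from heterogeneous data as accurately as unlimited communication allows. The answer can be exponential. For strongly convex local losses with condition number $\kappa$, unlimited communication is known to give error $2\Delta$, where $\Delta$ is the redundancy radius of the reliable data. We show that polynomially many bits give error $O(\kappa\Delta)$ for every faulty fraction bounded away from $1/2$, whereas error $c\kappa\Delta$, for a small constant $c$, requires $\binom QB^{\Omega(1)}$ bits. For convex losses that are only jointly strongly convex, we show that the optimal error costs
$$\big(1+\min\{\kappa/Q,\;Q/B\}\big)^{\Theta(B)}$$
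bits, up to polynomial factors. This is $\exp(\Theta(\kappa B/Q))$ when $Q\ge\kappa$. The lower bounds hold in every dimension $d\ge Q$ for all randomized interactive protocols. They use no hardness conjecture, and the faulty workers only need to hold corrupted data.

## I. Introduction

A federated learning algorithm is expected to meet three demands. It should communicate little, withstand faulty workers, and cope with datasets that differ across workers. Dong, Giannakis, Chen, Cheng, Hossain and Leung [1] pursued all three by accelerating the robust stochastic aggregation method of [2]. Their algorithms converge to a neighborhood of the optimum of a penalized problem.

Some error is unavoidable, because a faulty worker can imitate a reliable one with unusual data. Part of the error of an efficient algorithm may, however, be caused by its limited communication. This work determines how large that part must be, and how much communication removes it.

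### A. Related Works

**Fault-resilient federated learning.** Under gradient dissimilarity conditions that hold at every model, the optimal error is known [3], [4], and accelerated methods are available [5], [6]. If heterogeneity is bounded only at the optimum, the guarantees of [4], [6] require in the worst case a faulty fraction $O(1/\kappa)$. The impossibility result of [4] concerns instances whose minimizer cannot be identified at any cost.

Gupta and Vaidya [7] characterized exact identifiability by a redundancy condition. Liu, Gupta and Vaidya [8] made the condition quantitative, and obtained error $2\Delta$ for any faulty minority. Their algorithm collects the entire loss functions and searches over subsets of workers. Their gradient-based alternative needs a faulty fraction $O(1/\kappa)$, and its error bound is of order $\kappa B\Delta$. To our knowledge, it was not known whether a gap between these two kinds of algorithm is necessary. Related identification problems for linear models are NP-hard [9], but such models can be uploaded with polynomially many numbers.

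**Communication-efficient federated learning.** Without faults, convex problems can be solved with polynomially many bits, and lower bounds appear in [10]–[13]. Set disjointness has given stronger lower bounds for non-convex losses [12] and for agnostic classification [14]. We also reduce from disjointness. Here all losses are convex and smooth, and the difficulty comes from not knowing which of them to add up.

### B. Contributions

Our contributions are as follows.

- For the smooth and strongly convex losses considered in [1], we give a protocol with polynomial communication and error $O(\kappa\Delta)$. It needs no relation between $\kappa$ and the faulty fraction (Theorem 1).
- We prove that the factor $\kappa$ cannot be improved by more than a constant without $\binom QB^{\Omega(1)}$ bits (Theorem 3).
- For jointly strongly convex losses, we give upper and lower bounds on communication whose exponents agree up to a constant factor (Theorems 2 and 4). When $Q\ge\kappa$, the tolerance $1/\kappa$ of known efficient methods is thus optimal up to a logarithmic factor, even if the minimizer is exactly identifiable.

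Section II states the problem. Sections III and IV present the two protocols, Section V gives the lower bounds, and Section VI concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $[M]=\{1,\ldots,M\}$. Positive constants $c,C$, and those hidden in asymptotic notation, depend only on the parameter $\omega$ below unless stated otherwise. They may change from line to line.

**Table I. Nomenclature**

| Notation | Definition |
|---|---|
| $Q$, $B$ | Number of workers, bound on the number of faulty workers |
| $\delta$ | Faulty fraction $B/Q$ |
| $\omega$ | A fixed number with $0<\omega\le1-2\delta$ |
| $\mathcal H$ | Set of reliable workers |
| $L,\mu,\kappa$ | Smoothness, strong convexity, and $\kappa=L/\mu$ |
| $\Delta,\sigma,\zeta$ | Heterogeneity measures in (2) |

## II. Problem Statement

Worker $n$ holds a loss $f_n:\mathbb R^d\to\mathbb R$. An unknown set $\mathcal H$ of at least $Q-B$ workers is reliable, where $1\le B<Q/2$. The server has no data and seeks
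$$w^*:=\arg\min_w\sum_{n\in\mathcal H}f_n(w),\qquad\text{given that }\|w^*\|\le R.\tag{1}$$
A *quorum* is a set $S\subseteq\mathcal H$ with $|S|\ge Q-2B$. We always impose the first assumption below, together with one of the other two.

**Assumption 1 (Smoothness).** Every reliable loss is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Local Strong Convexity).** Every reliable loss is $\mu$-strongly convex.

**Assumption 3 (Joint Strong Convexity).** For every quorum $S$, the function $Q^{-1}\sum_{n\in S}f_n$ is $\mu$-strongly convex.

Assumption 2 implies Assumption 3 with modulus $\omega\mu$. Assumption 3 also covers workers whose own data do not determine the model.

Let $g_n:=\nabla f_n(w^*)$, and let $w_S$ minimize $\sum_{n\in S}f_n$. With maxima taken over quorums, define
$$\Delta:=\max_S\|w_S-w^*\|,\qquad \sigma:=\max_S\Big\|\frac1{|S|}\sum_{n\in S}g_n\Big\|,\qquad \zeta^2:=\frac1Q\sum_{n\in\mathcal H}\|g_n\|^2.\tag{2}$$
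Smoothness gives $\sigma\le L\Delta$. All three measures vanish exactly when the reliable workers share a minimizer.

A *protocol* exchanges bits over any number of rounds, after which the server outputs $\hat w$. A reliable worker's message may be any function of its loss, the earlier messages and random coins. The faulty workers send arbitrary bits and know everything except future coins. The *cost* is the worst-case number of bits.

The lower bounds count only uploaded bits, and allow all messages and coins to be public. In our protocols the messages have fixed length. The server rebroadcasts them, so every worker can reproduce its computations.

**Remark 1.** The benchmark of [8] is obtained as follows. Collect all losses. Choose a point $x$ and a set $T$ of $Q-B$ workers whose reports satisfy the assumptions, so as to minimize $\max\|x-w_S\|$ over $S\subseteq T$ with $|S|\ge Q-2B$. The minimum is at most $\Delta$, and $T\cap\mathcal H$ is a quorum. Hence $\|x-w^*\|\le2\Delta$.

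For a target accuracy $\epsilon<R$, both of our protocols run $J=\lceil\log_2(R/\epsilon)\rceil$ stages. The server keeps a model $w_0$ and a radius $r$, initially $0$ and $R$, and halves $r$ after each stage. Neither protocol needs to know the quantities in (2).

## III. Fault-Resilient Moment Cuts

This section uses Assumption 2. The server keeps a probability distribution over explanations of the data, and each worker tests a few moments of that distribution. The explanations follow the resilience criterion of [15]. Averaging an identifiability inequality over explanations is an idea from sum-of-squares estimation [16].

### A. Algorithm

Within a stage, use the normalized losses $\tilde f_n(x):=f_n(w_0+rx)/(\mu r^2)$, which are $1$-strongly convex and $\kappa$-smooth. Put $\sigma_0=\sqrt\omega/8$, $\eta=\omega/32$ and $A=Q+10\kappa$.

An *explanation* consists of a point $x$ with $\|x\|\le1$, a set $T$ of $Q-B$ workers, and vectors $(p_n)_{n\in T}$ such that
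$$\Big\|\sum_{n\in S}p_n\Big\|\le\sigma_0|S|\quad\text{for all }S\subseteq T\text{ with }|S|\ge Q-2B.\tag{3}$$
Its *lift* $\Theta=(\Theta_1,\ldots,\Theta_Q)$ is given by
$$\Theta_n:=\mathbf 1[n\in T]\,\big(1,\;x,\;p_n,\;\|x\|^2-\langle p_n,x\rangle\big).$$
Let $\mathcal K$ be the convex hull of all lifts, which is compact. For $\|v\|\le1$, worker $n$ can form
$$a_n(v):=\big(\|v\|^2-\langle\nabla\tilde f_n(v),v\rangle,\;\nabla\tilde f_n(v)-2v,\;v,\;1\big).$$
For the lift of an explanation, expanding the inner product gives
$$\langle a_n(v),\Theta_n\rangle=\mathbf 1[n\in T]\big(\|v-x\|^2-\langle\nabla\tilde f_n(v)-p_n,\;v-x\rangle\big).\tag{4}$$

**Algorithm 1 (one stage).**

1. Start from a fixed $\Theta\in\mathcal K$. Repeat steps 2 and 3 at most $\lfloor4Q^3A^2/\eta^2\rfloor+1$ times.
2. Each worker looks for $v$ with $\|v\|\le1$ and $\langle a_n(v),\Theta_n\rangle>3\eta$. If one exists, it uploads a vector $\hat a$ within distance $\eta/Q$ of $a_n(v)$. It uploads $0$ if none exists or if $\|\hat a\|>A$.
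3. An upload of worker $n$ is *valid* if $\|\hat a\|\le A$ and $\langle\hat a,\Theta_n\rangle>2\eta$. If none is valid, go to step 4. Otherwise take one valid upload, subtract $\eta\hat a/A^2$ from $\Theta_n$, and project $\Theta$ onto $\mathcal K$.
4. Write $\Theta$ as the mean lift of a random explanation, and set $w_0\leftarrow w_0+r\,\mathbb E x$.

### B. Convergence analysis

The true explanation has $\Theta_n=0$ for every faulty worker $n$. Thus even a valid upload from a faulty worker moves the server towards it.

**Lemma 1.** *If Assumptions 1 and 2 hold, $\|w_0-w^*\|\le r$ and $\sigma\le\sigma_0\mu r$, then the stage ends with $\|w_0-w^*\|\le r/2$.*

*Proof.* See Appendix A.

**Theorem 1 (Polynomial communication).** *Under Assumptions 1 and 2, Algorithm 1 deterministically achieves*
$$\|\hat w-w^*\|\le\max\Big\{\epsilon,\frac{24\,\sigma}{\mu\sqrt\omega}\Big\}\le\max\Big\{\epsilon,\frac{24\,\kappa\Delta}{\sqrt\omega}\Big\}$$
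*with $O\big(dQ^4(Q+\kappa)^2\log(dQ\kappa)\,J\big)$ bits.*

*Proof.* See Appendix A.

**Remark 2.** If $Q^{-1}\sum_{n\in\mathcal H}g_ng_n^\top\preceq s^2I$, then $\sum_{n\in\mathcal H}g_n=0$ and the Cauchy–Schwarz inequality give $\sigma\le s\sqrt{2\delta}/\omega$. The error floor is then $O(s\sqrt\delta/\mu)$, with no dependence on $d$ or $\kappa$. Algorithm 1 is efficient in communication only; its running time may be exponential.

## IV. Fault-Resilient Random Committees

We now replace Assumption 2 by Assumption 3. The protocol lets random committees propose models, as in random sample consensus [17]. It then selects a proposal by a tournament of the type used in [18]. Put
$$\Lambda=\frac{Q\mu}{2000},\qquad y=\max\Big\{\frac L\Lambda,\frac1B\Big\},\qquad\pi=1-\frac1{(1+y)^2},\qquad\lambda=\pi\Lambda,$$
and fix a failure probability $\alpha\le1/3$.

**Algorithm 2 (one stage).**

1. Draw $\lceil2(1+y)^{2B}\ln(J/\alpha)\rceil$ independent committees. Each committee $I$ contains each worker independently with probability $\pi$.
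2. For each committee, run quantized projected gradient descent on the ball $\|x-w_0\|\le2r$ (see Appendix C) to approximate
$$x_I:=\arg\min_x\;\sum_{n\in I}f_n(x)+\frac\lambda2\|x-w_0\|^2.\tag{5}$$
The results are the *proposals*.
3. For each proposal $x$, each worker uploads $f_n(x)-f_n(w_0)$ with error at most $\Lambda r^2/Q$. For proposals $x,x'$, sort the $Q$ reported values of $f_n(x)-f_n(x')$. Let $\mathrm{TS}(x,x')$ be the sum of the middle $Q-2B$ values.
4. Call $x'$ a *champion* if $\mathrm{TS}(x,x')>0$ for all proposals $x$ with $\|x-x'\|>r/3$. Replace $w_0$ by a champion if there is one.

If $(eQ/B)^B<(1+y)^{2B}$, replace step 1 by listing all sets of at least $Q-B$ workers, and take $\lambda=\Lambda$.

Define the excess loss $\mathcal E(x):=\sum_{n\in\mathcal H}(f_n(x)-f_n(w^*))$. Call a stage *regular* if
$$\|w_0-w^*\|\le r\qquad\text{and}\qquad r\ge6000\sqrt\delta\,\zeta/\mu.\tag{6}$$
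The next lemma is a leave-one-out stability argument [19]. It remains useful when $\pi$ is close to one.

**Lemma 2.** *In a regular stage, a random committee satisfies $\mathbb E[\mathcal E(x_I)\mid I\subseteq\mathcal H]\le3\Lambda r^2$.*

*Proof.* See Appendix B.

**Lemma 3.** *In a regular stage, suppose that some proposal $x'$ has $\mathcal E(x')\le13\Lambda r^2$. Then a champion exists, and every champion is within $r/2$ of $w^*$.*

*Proof.* See Appendix C.

**Theorem 2 (Optimal error).** *Under Assumptions 1 and 3, Algorithm 2 achieves*
$$\|\hat w-w^*\|\le\max\{\epsilon,\;30000\sqrt\delta\,\zeta/\mu\}$$
*with probability at least $1-\alpha$. Its cost is $O\big(U\,dQ(Q+\kappa)\log^2(dQ\kappa)\,J\log(J/\alpha)\big)$, where*
$$U:=\min\big\{(1+2000\kappa/Q)^{2B},\;(eQ/B)^B\big\}.$$

*Proof.* See Appendix C.

The order $\sqrt\delta\,\zeta/\mu$ is unavoidable at any cost, already for shifted isotropic quadratics [3], [4]. Two questions remain: is the factor $\kappa$ in Theorem 1 necessary, and is the factor $U$ in Theorem 2 necessary?

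## V. Communication Lower Bounds

We use the following published result.

**Promise disjointness [20].** *Suppose $t$ players hold sets $X_1,\ldots,X_t\subseteq[M]$. The sets are either pairwise disjoint, or all their pairwise intersections equal one singleton $\{s^*\}$. Any randomized blackboard protocol that distinguishes these cases with error at most $1/3$ uses $\Omega(M/t)$ bits.*

To encode this problem, consider the hyperplane
$$\mathbb A:=\Big\{x\in\mathbb R^{d+1}:\sum_{i=1}^{kq}x_i=\sqrt k\Big\}.$$
We identify it isometrically with $\mathbb R^d$, with the origin at its point nearest to $0$. Derivatives are taken within $\mathbb A$, and $\|x\|$ denotes the norm in $\mathbb R^{d+1}$. The first $kq$ coordinates are called *blocks*. A *design* consists of the following public data.

- Points $z^1,\ldots,z^M\in\mathbb A$ of norm $\sqrt2$, with pairwise distances in $(1,3)$. Each has $k$ blocks equal to $1/\sqrt k$ and all other blocks equal to zero.
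- An assignment of exactly $\beta$ workers to each block. Worker $n$ has at most one block $i(n)$. If it has none, we set $x_{i(n)}:=0$.
- A partition of the workers into $t=\lceil4/\omega\rceil$ groups of size at most $\omega Q/2$. Worker $n$ lies in group $j(n)$.

Suppose the sets $X_j$ meet in $s^*$, and write $z^*=z^{s^*}$. Declare faulty the $k\beta$ workers whose block is nonzero in $z^*$. Let $D_j(x)$ be the distance from $x$ to $\mathrm{conv}\{z^s:s\in X_j\}$, and let $D(x)$ be the second smallest of these $t$ distances. Every quorum has at least $\omega Q/2$ members with $D_{j(n)}(x)\ge D(x)$. For a quorum $S$, put
$$Z_S(x):=\frac1{\beta\sqrt k}\sum_{n\in S}x_{i(n)},\qquad\text{so that }Z_S(z^*)=0.$$

**Lemma 4.** *There are constants $0<c_1\le1\le C_1$ with the following property. Whenever $C\le h\le\min\{d,Q\}$, there is a design with*
$$kq\le h,\qquad cB\le k\beta\le B,\qquad\ln M\ge cB\ln(1+h/B)$$
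*such that, for all sets $X_j$ as above and all quorums $S$, the function $Z_S$ is $C_1$-Lipschitz on $\mathbb A$ and*
$$Z_S(x)\ge c_1\|x-z^*\|-C_1D(x)\quad\text{for all }x\in\mathbb A.\tag{7}$$

*Proof.* See Appendix D.

Inequality (7) says that every quorum detects every departure from $z^*$, through either its groups or its blocks. Yet locating $z^*$ requires finding the common element of the sets $X_j$.

**Theorem 3 (The factor $\kappa$ is necessary).** *Let $\kappa\ge C$ and $h=\min\{d,Q\}\ge C$. Suppose that, on every instance satisfying Assumptions 1 and 2, a protocol achieves*
$$\|\hat w-w^*\|\le c\,\kappa\Delta+R/10$$
*with probability at least $2/3$. Then its cost is at least $(1+h/B)^{cB}$.*

*Proof.* See Appendix F.

To meet Assumption 3 with a shared minimizer, we must turn (7) into curvature in all directions.

**Lemma 5.** *Let $\emptyset\ne X\subseteq[M]$ and $0<\xi\le1$. Let $\ell$ be either the distance to $\mathrm{conv}\{z^s:s\in X\}$ or a coordinate that vanishes at these points. There is a convex, $9$-smooth function $\varphi\ge0$ on $\mathbb A$ that vanishes at these points and satisfies, for each $s\in X$ and almost every $x$,*
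$$\nabla^2\varphi(x)\succeq\nabla\ell(x)\nabla\ell(x)^\top+\frac{\xi}{576}\Big(\frac{\ell(x)}\rho-\xi\Big)P.\tag{8}$$
*Here $\rho=\|x-z^s\|$, and $P$ projects onto the directions orthogonal to $x-z^s$.*

*Proof.* See Appendix E.

**Theorem 4 (Exponential communication is necessary).** *Let $h=\min\{d,Q,\delta\kappa\}\ge C$. Suppose that, on every instance satisfying Assumptions 1 and 3 with $\Delta=\zeta=0$, a protocol achieves $\|\hat w-w^*\|\le R/10$ with probability at least $2/3$. Then its cost is at least $(1+h/B)^{cB}$.*

*Proof.* See Appendix F.

For $d\ge\min\{Q,\delta\kappa\}$, both $\ln U$ and the logarithm of this lower bound are of order
$$B\ln\big(1+\min\{\kappa/Q,\;Q/B\}\big).$$
If also $Q\ge\kappa$, this is $\Theta(\delta\kappa)$. A cost polynomial in $d$, $Q$ and $\kappa$ is then possible if and only if $\delta=O(\log(dQ\kappa)/\kappa)$.

**Remark 3.** Let $d\ge Q$, and in Theorem 4 let $\kappa\ge Q^2/B$. For every $\gamma\in(0,1/4]$ and all $\delta$ small enough in terms of $\gamma$, both lower bounds improve to $c\binom QB^{1-4\gamma}$, with constants that also depend on $\gamma$ (see Appendix D). In this regime, enumerating the possible faulty sets has asymptotically the optimal exponent.

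## VI. Conclusions

With heterogeneous data, communication efficiency limits resilience. For strongly convex local losses, polynomial communication loses a factor $\Theta(\kappa)$ in accuracy. For jointly strongly convex losses and $Q\ge\kappa$, it limits the faulty fraction to about $1/\kappa$, although unlimited communication tolerates any minority. The lower bounds cover local updates, compression, acceleration and stochastic gradients alike.

The upper bounds assume exact access to the local losses, and their polynomial factors are not optimized. The hard losses are not quadratic, and their descriptions are exponentially long, as any such lower bound requires. The sharp constant in the exponent outside Remark 3, and the case $d<\min\{Q,\delta\kappa\}$, remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Applying (3) to $T$ and $T\setminus\{n\}$ gives $\|p_n\|\le2Q\sigma_0\le Q/4$. Since $Q\ge3$, it follows that $\|\Theta_n\|\le Q$ on $\mathcal K$. The squared diameter of $\mathcal K$ is therefore at most $4Q^3$. Rounding in step 2 changes an inner product with any such $\Theta_n$ by at most $\eta$.

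Let $x^*=(w^*-w_0)/r$ and $\tilde g_n=\nabla\tilde f_n(x^*)$. By hypothesis, $\|x^*\|\le1$ and $\|\sum_{n\in S}\tilde g_n\|\le\sigma_0|S|$ for every quorum. As before, $\|\tilde g_n\|\le Q/4$. Hence reliable workers have $\|a_n(v)\|\le5+Q/2+4\kappa\le A-1$. A reliable worker that finds a point $v$ in step 2 thus makes a valid upload.

Choose $T^*\subseteq\mathcal H$ of size $Q-B$. Then $(x^*,T^*,\tilde g)$ is an explanation; let $\Theta^*$ be its lift. If $n\notin T^*$, then $\Theta_n^*=0$. If $n\in T^*$, then (4) and strong convexity give $\langle a_n(v),\Theta_n^*\rangle\le0$. Every valid upload therefore satisfies $\langle\hat a,\Theta_n-\Theta^*_n\rangle>\eta$. The updated point $\Theta^+$ obeys
$$\|\Theta^+-\Theta^*\|^2\le\|\Theta-\Theta^*\|^2-\frac{2\eta^2}{A^2}+\frac{\eta^2}{A^2}.$$
This is the usual perceptron estimate. It shows that the loop reaches a round with no valid upload.

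In that round, $\langle a_n(x^*),\Theta_n\rangle\le3\eta$ for all $n\in\mathcal H$. For the random explanation in step 4, put $\rho=\|x-x^*\|$ and $S=T\cap\mathcal H$. The set $S$ is a quorum, so (3) and (4) give
$$3\eta Q\ge\mathbb E\big[|S|(\rho^2-2\sigma_0\rho)\big]\ge\mathbb E\big[|S|(\rho^2/2-2\sigma_0^2)\big]\ge\frac{\omega Q}2\,\mathbb E\rho^2-2Q\sigma_0^2.$$
Thus $\mathbb E\rho^2\le(6\eta+4\sigma_0^2)/\omega=1/4$, and $\|\mathbb Ex-x^*\|\le1/2$. ∎

*Proof of Theorem 1.* Lemma 1 maintains $\|w_0-w^*\|\le r$ up to the first stage with $r<8\sigma/(\mu\sqrt\omega)$. If there is no such stage, the error is at most $\epsilon$. Otherwise, each stage moves $w_0$ by at most its own radius, so the final error is at most $3r$ for that first $r$.

A stage has $O(Q^3A^2)$ rounds. In each round, every worker sends $2d+2$ numbers of $O(\log(dQ\kappa))$ bits. ∎

## Appendix B: Proof of Lemma 2

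Conditionally on $I\subseteq\mathcal H$, each reliable worker belongs to $I$ independently with probability $\pi$. Put $\bar L=y\Lambda\ge L$ and $z=\bar L/\lambda=(1+y)^2/(2+y)$. Then
$$(1-\pi)z\le\tfrac12,\qquad(1-\pi)z^2\le1.\tag{9}$$
Define
$$b_n(x):=f_n(x)-f_n(w^*)-\langle g_n,x-w^*\rangle\ge0.$$
Since $\sum_{n\in\mathcal H}g_n=0$, we have $\mathcal E=\sum_{n\in\mathcal H}b_n$. Strong convexity of (5) gives
$$\sum_{n\in I}\big(f_n(x_I)-f_n(w^*)\big)\le\frac\lambda2r^2-\frac\lambda2\|x_I-w^*\|^2.\tag{10}$$
By Young's inequality, $\sum_{n\in I}b_n(x_I)\le\lambda r^2/2+\|\sum_{n\in I}g_n\|^2/(2\lambda)$. Moreover, $\mathbb E\|\sum_{n\in I}g_n\|^2=\pi(1-\pi)Q\zeta^2$. Convexity and smoothness give $\|\nabla f_n(x)\|^2\le2\|g_n\|^2+4\bar Lb_n(x)$. Combining these facts with (9),
$$\frac1\pi\,\mathbb E\sum_{n\in I}\|\nabla f_n(x_I)\|^2\le2Q\zeta^2+2\bar L\Lambda r^2+2(1-\pi)zQ\zeta^2\le2\bar L\Lambda r^2+3Q\zeta^2.\tag{11}$$

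Fix $n\in\mathcal H$, and write $x^+=x_{I\cup\{n\}}$ and $x^-=x_{I\setminus\{n\}}$. The objective minimized by $x^-$ has gradient $-\nabla f_n(x^+)$ at $x^+$. Hence $\|x^--x^+\|\le\|\nabla f_n(x^+)\|/\lambda$. By smoothness and (9),
$$(1-\pi)\big(f_n(x^-)-f_n(x^+)\big)\le(1-\pi)\frac{z+z^2/2}{\bar L}\|\nabla f_n(x^+)\|^2\le\frac{\|\nabla f_n(x^+)\|^2}{\bar L}.$$
It follows that
$$\mathbb Ef_n(x_I)=\pi\,\mathbb Ef_n(x^+)+(1-\pi)\,\mathbb Ef_n(x^-)\le\mathbb E\big[f_n(x^+)+\|\nabla f_n(x^+)\|^2/\bar L\big].$$
For any function $\phi$, we have $\mathbb E\phi(x^+)=\pi^{-1}\mathbb E[\mathbf 1[n\in I]\phi(x_I)]$. Subtract $f_n(w^*)$, sum over $n$, and apply (10) and (11):
$$\mathbb E\,\mathcal E(x_I)\le\tfrac52\Lambda r^2+3Q\zeta^2/\bar L.$$
Finally, $\bar L\ge\Lambda/B$, and the second condition in (6) is equivalent to
$$\sqrt{BQ}\,\zeta\le\Lambda r/3.\tag{12}$$
The last term is therefore at most $\Lambda r^2/3$. ∎

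## Appendix C: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* The function $\mathcal E$ is $Q\mu$-strongly convex. Hence $\|x'-w^*\|^2\le26r^2/2000$, and $\|x'-w^*\|\le r/8$. Let $x$ be a proposal with $\|x-x'\|>r/3$, so that $\|x-w^*\|>r/5$.

The $j$th smallest of all reported differences is at least the $(j-B)$th smallest reliable one. Consequently, for some quorum $S$ of size $Q-2B$,
$$\mathrm{TS}(x,x')\ge\sum_{n\in S}b_n(x)-\sum_{n\in S}b_n(x')+\Big\langle\sum_{n\in S}g_n,\;x-x'\Big\rangle-2\Lambda r^2.$$
By Assumption 3, the first sum is at least $Q\mu r^2/50=40\Lambda r^2$. The second is at most $13\Lambda r^2$. Since $|\mathcal H\setminus S|\le2B$, inequality (12) gives
$$\Big\|\sum_{n\in S}g_n\Big\|=\Big\|\sum_{n\in\mathcal H\setminus S}g_n\Big\|\le\sqrt{2BQ}\,\zeta\le\Lambda r/2.$$
As $\|x-x'\|\le4r$, we obtain $\mathrm{TS}(x,x')\ge23\Lambda r^2>0$. Thus $x'$ is a champion.

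Because $\mathrm{TS}$ is antisymmetric, any two champions are within $r/3$ of each other. The claim follows from $r/3+r/8<r/2$. ∎

*Proof of Theorem 2.* Consider a regular stage. Call a committee *good* if $I\subseteq\mathcal H$ and $\mathcal E(x_I)\le6\Lambda r^2$. By Lemma 2 and Markov's inequality, a random committee is good with probability at least $\frac12(1-\pi)^B=\frac12(1+y)^{-2B}$. Thus some committee is good except with probability $\alpha/J$. If the committees are enumerated, $I=\mathcal H$ is good by (10).

For a good committee, $\|x_I-w^*\|\le r$, so $x_I$ lies in the ball of step 2. Start from $w_0$ with step size $1/(QL+\lambda)$, and suppose the summed gradient has error at most $e_0$. After $K$ steps, the iterate $x'$ satisfies
$$\|x'-x_I\|\le2r\Big(1-\frac\lambda{QL+\lambda}\Big)^K+\frac{e_0}\lambda.$$
We have $QL/\lambda\le Q(1+y)=O(Q+\kappa)$. Choosing $K=O((Q+\kappa)\log2\kappa)$ and $e_0=\frac12\lambda r\sqrt{\Lambda/(QL)}$ gives $QL\|x'-x_I\|^2\le\Lambda r^2$. Since $\mathcal E$ is nonnegative and $QL$-smooth,
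$$\mathcal E(x')\le2\mathcal E(x_I)+QL\|x'-x_I\|^2\le13\Lambda r^2,$$
and Lemma 3 applies.

By (12), reliable gradients on the ball have norm at most $\sqrt Q\zeta+3Lr\le(Q+3)Lr$. Hence $O(\log(dQ\kappa))$ bits per number provide the required range and precision. Numbers outside this range are clipped. There are $O(U\log(J/\alpha))$ committees per stage, which gives the stated cost.

With probability at least $1-\alpha$, the bound $\|w_0-w^*\|\le r$ persists until the end or until $r$ first falls below $6000\sqrt\delta\zeta/\mu$. From then on, $w_0$ moves by at most $4r$ in total. ∎

## Appendix D: Proof of Lemma 4

Identify the blocks with $[k]\times[q]$. A *word* is a set of $k$ blocks, one for each first index. For a quorum $S$, let $N_i\le\beta$ count its members assigned to block $i$. At most $2B$ workers lie outside $S$, so
$$\sum_i(\beta-N_i)\le2B.\tag{13}$$
We first find $M$ words and positive constants $m,\nu,\nu'$ with the following property.

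**(P)** For every set $S$ of at least $Q-2B$ workers, all but at most $m$ of the words have at least $\nu k$ blocks in $W(S):=\{i:N_i\ge\nu'\beta\}$.

We draw the words independently and uniformly, as in the standard construction of list-recoverable codes. Fix $\gamma\in(0,1/4]$, with $\gamma=1/4$ except in Remark 3. Let $q_0=\lceil9^{1/\gamma}\rceil$, and let $C_0\ge2/\omega$ be a constant chosen below.

*Case 1: $\delta\le1/q_0$.* Take
$$k=\min\Big\{B,\Big\lfloor\frac h{C_0q_0}\Big\rfloor\Big\},\quad q=\max\Big\{q_0,\Big\lfloor\frac h{C_0B}\Big\rfloor\Big\},\quad\beta=\Big\lfloor\frac Bk\Big\rfloor,\quad M=\lfloor q^{(1-3\gamma)k}\rfloor.$$
Set $\nu=\gamma$, $\nu'=1/2$ and $m=\lceil8/\gamma\rceil$. By (13), $W(S)$ omits at most $4B/\beta\le8k$ blocks. There are at most $(eq/8)^{8k}\le q^{8k}$ such sets $W$.

Fix one of them, and suppose it omits $u_j$ blocks with first index $j$. If $Y$ counts the blocks of a random word outside $W$, then $\mathbb Eq^Y\le\prod_j(1+u_j)\le9^k$. Hence $\Pr[Y>(1-\gamma)k]\le q^{-(1-2\gamma)k}$. A union bound over $W$ and over $(m+1)$-tuples of words shows that (P) fails with probability at most $q^{8k}q^{-\gamma k(m+1)}<1$.

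*Case 2: $\delta>1/q_0$.* Take
$$q=q_0,\qquad k=\Big\lfloor\frac h{C_0q_0}\Big\rfloor,\qquad\beta=\Big\lfloor\frac Q{kq}\Big\rfloor,\qquad M=\lfloor e^{\omega k/64}\rfloor.$$
Set $\nu=\omega/8$, $\nu'=\omega/4$ and $m=\lceil64q_0/\omega\rceil$. Fewer than $kq\le\omega Q/2$ workers have no block. Thus $\sum_iN_i\ge\omega kq\beta/2$, which implies $|W(S)|\ge\omega kq/4$.

By Chernoff's bound, a random word has fewer than $\nu k$ blocks in a fixed set of this size with probability at most $e^{-\omega k/32}$. So (P) fails with probability at most $2^{kq}e^{-\omega k(m+1)/64}<1$.

In both cases, for $h\ge C$,
$$kq\le h/C_0,\qquad kq\beta\le Q,\qquad B/q_0\le k\beta\le B,\qquad cB\ln(1+h/B)\le\ln M\le kq.$$
For the lower bound on $\ln M$, note that either $k\ge ch\ge cB\ln(1+h/B)$, or we are in Case 1 with $k=B$ and $\ln q\ge c\ln(1+h/B)$. Since $Q\ge h\ge C$, a balanced partition into $t$ groups has the required group sizes.

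*The points.* Let $\theta=1/(80m)$, and take $C_0\ge1+5\theta^{-2}$. At least $5\theta^{-2}\ln M$ coordinates are not blocks. Normalized random sign vectors and Hoeffding's inequality give unit vectors $\tau^1,\ldots,\tau^M$ on these coordinates with $|\langle\tau^s,\tau^{s'}\rangle|\le\theta$ for $s\ne s'$. Let $z^s$ be $\tau^s$ plus $k^{-1/2}$ times the indicator of word $s$. These points have the required norms and distances.

*The Lipschitz bound.* If $v$ is parallel to $\mathbb A$, then $\sum_iN_iv_i=-\sum_i(\beta-N_i)v_i$. By (13), $\sum_i(\beta-N_i)^2\le2B\beta$. Thus $Z_S$ has Lipschitz constant at most $\sqrt{2B/(k\beta)}\le\sqrt{2q_0}$.

*Proof of (7).* Write $\rho=\|x-z^*\|$ and $D=D(x)$. Two of the hulls, say those of $X_1$ and $X_2$, contain points $u,u'$ within distance $D$ of $x$. Write
$$u-z^*=\sum_{s\in X_1\setminus\{s^*\}}\lambda_s(z^s-z^*),\qquad\lambda_s\ge0,\qquad a:=\sum_s\lambda_s,$$
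and define $a'$ in the same way for $u'$.

Suppose first that $D\le\theta\rho$. Then
$$(1-\theta)\rho\le\|u-z^*\|\le3a,\qquad(1-\theta)a\le\langle z^*-u,\tau^{s^*}\rangle\le(1+\theta)\rho.$$
Hence $\rho/4\le a\le2\rho$, and likewise for $a'$. Any $s\in X_1\setminus\{s^*\}$ lies outside $X_2$, so
$$\langle u-z^*,\tau^s\rangle\ge\lambda_s-2\theta a,\qquad\langle u'-z^*,\tau^s\rangle\le2\theta a'.$$
Since $\|u-u'\|\le2\theta\rho$, we obtain $\lambda_s\le10\theta\rho$.

The exceptional words in (P) therefore carry weight at most $10m\theta\rho=\rho/8$. Every other word has $Z_S(z^s)\ge\nu\nu'$, and all words have $Z_S(z^s)\ge0$. Thus $Z_S(u)\ge c_1\rho$, with $c_1=\nu\nu'/8$.

If $D>\theta\rho$, we still have $Z_S(u)\ge0$. In either case $Z_S(u)\ge c_1(\rho-D/\theta)$. The Lipschitz bound gives (7) with $C_1=c_1/\theta+\sqrt{2q_0}$. ∎

*Proof of Remark 3.* In this regime, Appendix F applies Lemma 4 with $h\ge cQ$ and proves that the cost is at least $cM$. For small $\delta$, Case 1 gives $k=B$ and $q\ge c/\delta$. If $\delta$ is small enough in terms of $\gamma$, then $q^{1-3\gamma}\ge2(e/\delta)^{1-4\gamma}$. Since $\binom QB\le(e/\delta)^B$, we get $M\ge\binom QB^{1-4\gamma}$. ∎

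## Appendix E: Proof of Lemma 5

Let $\psi_0(x)=\sqrt{1+\|x\|^2}-\sqrt3$ and $b(\rho)=\rho(1-2\rho)_+^3$. Define
$$\psi(x):=\frac12\Big(\psi_0(x)+\frac1{288}\sum_{s\in X}b(\|x-z^s\|)\Big).$$
The terms of the sum are supported on disjoint balls of radius $1/2$. Direct differentiation gives $|b'|\le1$, $|b''|\le12$ and $b'(\rho)\ge1-12\rho$. Thus $\psi$ is $1$-Lipschitz and vanishes at each $z^s$, $s\in X$. It is twice continuously differentiable elsewhere.

*Curvature of $\psi$.* Fix $s\in X$. We have
$$v^\top\nabla^2\psi_0(x)v=\frac{\min_{a\in\mathbb R}(\|v-ax\|^2+a^2)}{\sqrt{1+\|x\|^2}}\ge\frac{\|Pv\|^2}{3\sqrt{1+\|x\|^2}},$$
because $\|Pv\|\le\|v-ax\|+\sqrt2|a|$. For $\rho\ge1/2$, we have $\sqrt{1+\|x\|^2}\le\sqrt3+\rho\le5\rho$, and hence $\nabla^2\psi_0\succeq P/(15\rho)$.

For $0<\rho\le1/2$, we have
$$\nabla^2\psi_0\succeq(1+\|x\|^2)^{-3/2}I\succeq I/12,\qquad\nabla^2b(\|x-z^s\|)\succeq P/\rho-12I.$$
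Half of $\nabla^2\psi_0$ thus absorbs the negative curvature in every ball. It follows that, away from the points $z^{s'}$, $s'\in X$,
$$\frac P{576\rho}\preceq\nabla^2\psi(x)\preceq\frac I{\rho_X},\qquad\rho_X:=\min_{s'\in X}\|x-z^{s'}\|.\tag{14}$$
The upper bound uses $\nabla^2\psi_0\preceq\sqrt3I/\rho_X$ and $\nabla^2b(\|x-z^{s'}\|)\preceq6I/\rho_X$. By (14), $\psi$ is convex along lines that avoid these finitely many points. By continuity, it is convex.

*The function $\varphi$.* Put
$$G:=\ell+\xi\psi,\qquad\varphi:=\tfrac12\ell^2+\tfrac12G_+^2.$$
Then $\varphi$ is convex, nonnegative, and zero at each $z^s$, $s\in X$. For either choice of $\ell$, the function $\ell^2/2$ is $1$-smooth. Its Hessian dominates $\nabla\ell\nabla\ell^\top$ almost everywhere.

The function $G$ is $2$-Lipschitz, so $G\le2\rho_X$. If $\ell$ is the distance to the hull, then $G\le2\ell$ as well, because $\psi\le0$ on the hull. In that case $\nabla^2\ell\preceq I/\ell$ outside the hull. Consequently, $\nabla G$ is locally Lipschitz on $\{G>0\}$, and almost everywhere on that set,
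$$\nabla^2\big(\tfrac12G^2\big)=\nabla G\nabla G^\top+G\nabla^2\ell+\xi G\nabla^2\psi\preceq(4+2+2)I.\tag{15}$$
The gradient of $G_+^2/2$ is continuous and vanishes on the convex set $\{G\le0\}$. It is therefore $8$-Lipschitz, and $\varphi$ is $9$-smooth.

Finally, $G\ge\ell-\xi\rho$. Where $G>0$, the identity in (15) and the lower bound in (14) give (8). Where $G\le0$, the last term of (8) is negative semidefinite, so (8) also holds. ∎

## Appendix F: Proofs of Theorems 3 and 4

By rescaling the variable and the losses, we may take $R=2$ and prescribe either $L$ or $\mu$.

*The reduction.* In both constructions, the loss of worker $n$ depends only on the design and on $X_{j(n)}$. Player $j$ can therefore simulate all workers of group $j$. Every simulated worker follows the protocol, so the players need not know who is faulty.

The players first use $t$ bits to rule out an empty set. They run the learning protocol, stopping it if it exceeds its worst-case cost. They then find the point $z^s$ nearest to the output. Players 1 and 2 announce whether they hold $s$, and the answer is "intersecting" if both do.

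On disjoint sets this answer is never given. On intersecting sets it is given whenever $\|\hat w-z^*\|<1/2$. If this event has probability at least $2/3$, the cost is at least $\Omega(M/t)-t-2\ge cM$, since $M$ is large when $h\ge C$. It remains to construct the losses.

*Proof of Theorem 3.* Apply Lemma 4 with $h=\min\{d,Q\}$, and set
$$f_n(x):=\frac12\|x\|^2+\frac{\kappa-1}2D_{j(n)}(x)^2+\frac{3Q}{c_1\beta\sqrt k}\,x_{i(n)}.$$
Each loss is $1$-strongly convex and $\kappa$-smooth. Let $S$ be a quorum, and write $\rho=\|x-z^*\|$ and $D=D(x)$. By (7),
$$\frac1Q\sum_{n\in S}\big(f_n(x)-f_n(z^*)\big)\ge-\sqrt2\rho+\frac{\omega(\kappa-1)}4D^2+\frac3{c_1}Z_S(x)\ge\rho+\frac{\omega(\kappa-1)}4D^2-\frac{3C_1}{c_1}D.$$
At $x=w_S$ the left side is nonpositive. This gives first $D\le C/\kappa$, and then $\rho\le3C_1D/c_1\le C_2/\kappa$ for a constant $C_2$.

The set $\mathcal H$ is itself a quorum. Hence $\|w^*-z^*\|\le C_2/\kappa$ and $\Delta\le2C_2/\kappa$. Take $\kappa\ge10C_2$ and $c\le1/(20C_2)$. Then $\|w^*\|\le2$, and the assumed guarantee gives
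$$\|\hat w-z^*\|\le c\kappa\Delta+R/10+C_2/\kappa\le0.4.$$
The reduction and Lemma 4 complete the proof. ∎

*Proof of Theorem 4.* Apply Lemma 4 with $h/C_3$ in place of $h$, where the constant $C_3\ge1$ is chosen below. Put $\theta_1=c_1/(2C_1)$. Let $f_n$ be the sum of two functions from Lemma 5:

- a *group term*, with $X=X_{j(n)}$, $\ell=D_{j(n)}$ and $\xi=\theta_1/2$;
- a *block term*, with $X=\{s:z^s_{i(n)}=0\}$, $\ell(x)=x_{i(n)}$ and $\xi=\xi':=c_1/(4q\sqrt k)$.

The block term is omitted if the worker has no block or its set $X$ is empty. All losses are convex, nonnegative and $18$-smooth. Every reliable loss vanishes at $z^*$.

We verify Assumption 3. Fix a quorum $S$ and a point $x\ne z^*$ at which the inequalities (8) hold with $s=s^*$. Let $\rho=\|x-z^*\|$, $e=(x-z^*)/\rho$ and $P=I-ee^\top$. We use the following elementary fact: if $\|a\|\le1$ and $\langle a,e\rangle\ge\vartheta>0$, then
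$$aa^\top+P\succeq(\vartheta^2/3)I.\tag{16}$$
Indeed, $\vartheta|\langle e,v\rangle|\le|\langle a,v\rangle|+\|Pv\|$ for every $v$.

*Suppose $D(x)\ge\theta_1\rho$.* At least $\omega Q/2$ members of $S$ have $D_{j(n)}(x)\ge\theta_1\rho$. For each of them, convexity gives $\langle\nabla D_{j(n)}(x),e\rangle\ge\theta_1$. By (8) and (16), its group term has Hessian at least $cI$. Thus $\sum_{n\in S}\nabla^2f_n(x)\succeq cQI$.

*Suppose $D(x)<\theta_1\rho$.* Inequality (7) gives $\langle\nabla Z_S,e\rangle=Z_S(x)/\rho\ge c_1/2$. At most $kq\beta$ workers have a block. For $v$ parallel to $\mathbb A$, the Cauchy–Schwarz inequality therefore gives
$$\sum_{n\in S}v_{i(n)}^2\ge\frac\beta q\langle\nabla Z_S,v\rangle^2.$$
Summing (8) over the block terms yields
$$\sum_{n\in S}\nabla^2f_n(x)\succeq\frac\beta q\nabla Z_S\nabla Z_S^\top+\frac{\xi'}{576}\Big(\frac{c_1\beta\sqrt k}2-\xi'kq\beta\Big)P=\frac\beta q\Big(\nabla Z_S\nabla Z_S^\top+\frac{c_1^2}{9216}P\Big).$$
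By (16) with $a=\nabla Z_S/C_1$, the right side is at least $c(\beta/q)I$.

Since $\beta/q\le Q$, this last bound holds in both cases, and hence almost everywhere. The gradients are Lipschitz, so $Q^{-1}\sum_{n\in S}f_n$ is strongly convex with modulus at least
$$\frac{c\beta}{qQ}\ge\frac{c\,\delta}{kq}\ge\frac{c\,C_3}\kappa.$$
Here we used $k\beta\ge cB$ and $kq\le\delta\kappa/C_3$, and $c$ does not depend on $C_3$. Choose $C_3$ so that this modulus is at least $18/\kappa$.

Assumptions 1 and 3 now hold, with $w^*=z^*$ and $\Delta=\zeta=0$. The assumed guarantee gives $\|\hat w-z^*\|\le0.2$, so the cost is at least $cM$. Finally,
$$\ln M\ge cB\ln\Big(1+\frac h{C_3B}\Big)\ge\frac c{C_3}\,B\ln\Big(1+\frac hB\Big).\qquad∎$$
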